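# The Cost of Non-Linear Scale Parameterizations in Black Box Variational Inference on Large Datasets, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Black box variational inference is usually run with an exponential or softplus scale parameterization and an adaptive optimizer. These parameterizations reduce curvature and gradient variance at small scales, which has been taken as evidence that they are preferable on large datasets. We study the number of iterations as a function of the dataset size $N$ and find the opposite. With $B$ independent samples per iteration, RMSProp needs $N^{1/2-o(1)}/\sqrt B$ iterations under every bounded non-increasing learning rate schedule, even for an isotropic Gaussian posterior. This bound is tight. For Adam with momentum and exponential scales, under the standard lower bound on the scale, we prove that $N^{1/3-o(1)}/B^{2/3}$ iterations are needed. With the linear parameterization, the same optimizers need only $O(\log^2N)$ iterations. Finally, we show that antithetic sampling removes the barrier. On regular log-concave posteriors, Adam with either non-linear parameterization then converges in $\mathrm{polylog}(N)$ gradient evaluations, without projection.

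## 1 INTRODUCTION

Black box variational inference (BBVI; Ranganath et al., 2014) fits a tractable distribution to a posterior by stochastic optimization. Implementations commonly keep the scales positive with an exponential or softplus map. They update all parameters with an adaptive optimizer and one shared learning rate (Kucukelbir et al., 2017; Campbell et al., 2026). The strongest guarantees in parameter space concern a different algorithm: projected or proximal SGD applied directly to the scales (Domke et al., 2023; Kim et al., 2023).

It has remained unclear which parameterization is faster. Kim et al. (2023) favor the linear one because it preserves strong convexity. Hotti et al. (2024) argue that the non-linear ones win on large datasets. Their reason is that posterior scales contract like $N^{-1/2}$, and non-linear maps damp the curvature and noise of the scale gradient in that regime. Both arguments compare upper bounds, so neither shows that the other parameterization is slow.

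We address the question with lower and upper bounds on the iteration count. Our contributions are the following:

- We prove that RMSProp with exponential or softplus scales needs about $\sqrt{N/B}$ iterations, however its decaying learning rate is tuned. We also give a matching upper bound.
- We prove a polynomial lower bound for Adam with any momentum, unless the scale first collapses far below that of the posterior.
- We show that Adam with linear scales needs $O(\log^2N)$ iterations.
- We show that antithetic sampling reduces the cost of non-linear scales from $\sqrt N$ to $\mathrm{polylog}(N)$.

## 2 RELATED WORK

The closest works are Hotti et al. (2024), who bound smoothness and variance for exponential and softplus scales, and Kim et al. (2023), who prove convergence to stationarity for 1-Lipschitz parameterizations. Linear scales are analyzed by Domke (2020), Domke et al. (2023) and Kim et al. (2025). Lai and Chen (2026) give affine-invariant guarantees for natural gradient methods, which change the optimizer.

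Park et al. (2026) prove a query lower bound of $\kappa^{1-o(1)}$ for Gaussian variational inference, where $\kappa$ is the condition number of the target. Our hard targets have condition number one, so the difficulty is created by the algorithm. We know of no published lower bound in $N$ that separates the scale parameterizations.

Our proofs build on several known ideas. Adaptive optimizers oscillate at the edge of stability (Ma et al., 2022; Cohen et al., 2022). With large batches they resemble sign descent (Balles and Hennig, 2018; Bernstein et al., 2018). Antithetic sampling (Hammersley and Morton, 1956) and related control variates have been used to reduce variance in BBVI (Miller et al., 2017; Wu et al., 2019). What we add is their effect on the dependence on $N$.

## 3 BACKGROUND

**Notation** Products of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ depend only on the optimizer parameters $\beta_1,\beta_2$ and may change between occurrences.

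**Variational inference** The posterior is proportional to $e^{-V}$ on $\mathbb R^d$. For the mean-field family $\mathcal N(\mu,\mathrm{diag}(\sigma^2))$, the negative evidence lower bound is, up to a constant,
$$F(\mu,\sigma)=\mathbb E\,V(\mu+\sigma\epsilon)-\sum_i\log\sigma_i,\qquad\epsilon\sim\mathcal N(0,I).$$
The *gap* $F-\min F$ is the excess KL divergence. We model posterior contraction as follows.

**Assumption 3.1.** *$V\in C^2$ satisfies $NI\preceq\nabla^2V\preceq\kappa NI$ with $N\ge1$. Its minimizer $z^*$ satisfies $\|z^*\|_\infty\le1$.*

**Assumption 3.2.** *$\|\nabla^2V(z)-\nabla^2V(z')\|\le\kappa N\|z-z'\|$ for all $z,z'$.*

The simplest example is $V_N(z)=\frac N2\|z-z^*\|^2$, the posterior of a Gaussian mean.

**Scale parameterizations** We write $\sigma=\psi(\omega)$. The linear choice is $\psi(\omega)=\omega$. The non-linear choices are $e^\omega$ and $\log(1+e^\omega)$. For both, the ratio $r=\psi'/\psi$ satisfies
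$$1/(1+\sigma)\le r\le1.\tag{1}$$
A *floor* is a lower bound on the scales, enforced by projection after each step. The standard floor is $1/\sqrt{\kappa N}$ (Domke, 2020).

**Gradient estimators** With $z_b=\mu+\sigma\epsilon_b$, the reparameterization gradients are
$$g^\mu=\frac1B\sum_{b=1}^B\nabla V(z_b),\qquad g^\sigma=\frac1B\sum_{b=1}^B\epsilon_b\nabla V(z_b)-\frac1\sigma,\qquad g^\omega=\psi'(\omega)g^\sigma.$$
Under *independent* sampling the $\epsilon_b$ are i.i.d. standard normal. Under *antithetic* sampling they form $B/2$ independent pairs $(\epsilon,-\epsilon)$.

### 3.1 The Optimizer

Fix $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. Adam (Kingma and Ba, 2015) starts from $m_0=v_0=0$ and updates each coordinate of $\theta=(\mu,\omega)$ by
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad\theta_{t+1}=\theta_t-\gamma_tb_t\frac{m_t}{\sqrt{v_t}}.$$
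Here $b_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)\in[c,C]$ is the bias correction. We omit the numerical offset in the denominator and set $0/0=0$. The case $\beta_1=0$ is RMSProp.

Runs start at $\mu=0$, $\sigma=\mathbf 1$ and return $\theta_{T+1}$. A *schedule* is any deterministic sequence $1\ge\gamma_1\ge\dots\ge\gamma_T>0$. It may depend on $N$, $B$ and $T$. The cap on $\gamma_1$ prevents one step of length $\frac12\log N$ from hard-coding the answer.

## 4 THEORETICAL RESULTS

The table shows iteration counts for fixed $d$, $\kappa$ and accuracy. The upper bounds require $B\ge\mathrm{polylog}(N)$.

| Scale | Sampling | Lower bound (RMSProp) | Upper bound (Adam, RMSProp) |
|---|---|---|---|
| exponential, softplus | independent | $N^{1/2-o(1)}/\sqrt B$ | $(1+\sqrt{N/B})\,\mathrm{polylog}(N)$ |
| linear | independent | – | $O(\log^2N)$ |
| exponential, softplus | antithetic | – | $\mathrm{polylog}(N)$ |

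### 4.1 Lower Bounds

**Theorem 4.1.** *Run RMSProp on $V_N$ with independent sampling and exponential or softplus scales. Fix $\eta\in(0,\frac12)$. For all sufficiently large $N$, every $d$, every schedule, and all $T,B$ with $T\sqrt B\le N^{1/2-\eta}$,*
$$\mathbb P\big(\text{final gap}\le\sqrt{\log N}\big)\le(1-1/\log N)^d.$$
*If also $\sum_t\gamma_t^2\le(\log N)^{1.9}$, then any given coordinate ends with $\sigma_i\ge N^{-1/2+\eta/5}$ with probability $1-o(1)$.*

*Proof.* Appendix B.3. □

For $d\ge\log^2N$, the success probability is thus at most $1/N$. Larger batches cannot bring the total cost $TB$ below $N^{1/2-o(1)}$. The one-dimensional bound also holds for the full-rank Cholesky family with a non-linear diagonal. On $V_N$, its first row evolves exactly like a mean-field coordinate.

The intuition is as follows. A normalized optimizer keeps the location oscillating at distance about $\gamma_t$ from the mode. This adds noise of size $N\sigma\gamma_t/\sqrt B$ to a log-scale gradient whose mean is about $N\sigma^2-1$. Near $\sigma=N^{-1/2}$, the useful movement per step is therefore about
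$$\gamma_t\cdot\frac1{N\sigma\gamma_t/\sqrt B}=\sqrt{B/N}.$$
The learning rate cancels. Raising it only makes the log-scale diffuse, and the proof shows that this diffusion cannot reliably stop at the right value.

Momentum destroys the martingale structure behind this argument. We use instead the fact that Adam can barely distinguish a dataset from one a hundred times larger.

**Theorem 4.2.** *Fix $\eta\in(0,\frac13)$ and let $T^3B^2\le N^{1-3\eta}$. Run Adam with independent sampling and exponential scales on $V_N$ and on $V_{100N}$. Use the same schedule for both, and either no floor or a common floor of at most $1$. Call a run successful if its final gap is at most $\frac12$ and no scale ever falls below $N^{-1/2-\eta}$. Then the two success probabilities sum to at most $1+o(1)$.*

*Proof.* Appendix B.4. □

Both targets satisfy Assumptions 3.1 and 3.2 with $\kappa=100$. Under the standard floor the second condition for success is automatic, so $N^{1/3-o(1)}/B^{2/3}$ iterations are necessary on this class.

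### 4.2 Upper Bounds

For an accuracy $\tau\in(0,1)$ and a failure probability $\delta\in(0,1)$, let
$$\Lambda=\log\frac{3Nd\kappa}{\tau\delta},\qquad P=C(d\kappa\Lambda/\tau)^C,$$
with $C$ sufficiently large.

**Theorem 4.3.** *Let Assumption 3.1 hold and $B\ge P$. Run Adam with independent sampling, linear scales and the standard floor. There is a schedule of length $T\le Cd^{3/2}\kappa^{5/2}\Lambda^2$ for which the final gap is at most $\tau$ with probability at least $1-\delta$.*

**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 hold and $N,B\ge P$. Run Adam with exponential or softplus scales and no floor. There is a schedule for which the final gap is at most $\tau$ with probability at least $1-\delta$, of length*

*(1) $T\le P(1+\sqrt{N/B})$ under independent sampling;*

*(2) $T\le P$ under antithetic sampling.*

*Proof.* Both theorems are proved in Appendix B.5. □

The schedules are ordinary step decays. They depend on the target only through $N$, $d$ and $\kappa$. Part (1) shows that Theorem 4.1 is tight up to $N^{o(1)}$. Part (2) holds because antithetic pairs cancel the term $\epsilon\nabla V(\mu)$, through which the oscillation of the location enters the scale gradient.

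**Comparison with earlier bounds** The variance reduction found by Hotti et al. (2024) comes from multiplying $g^\sigma$ by $\psi'$. This shrinks signal and noise equally. It also affects only the scale block, since the Hessian in $\mu$ is $\mathbb E\nabla^2V$ for every $\psi$. In particular, a smoothness constant for the whole energy cannot vanish with the scale, as the one in their Theorem 4.2 does. We do not use that theorem. Their experiments assign different step sizes to linear and non-linear scales, whereas we compare the best schedules for each.

## 5 LIMITATIONS

The tight, unconditional lower bound is proved only for $\beta_1=0$. With momentum we obtain the exponent $1/3$, only for exponential scales, and we do not rule out success after a collapse of the scale. Neither lower bound covers warm restarts, iterate averaging, or separate learning rates for location and scale. The results are asymptotic in $N$, the constants are not optimized, and we do not treat data subsampling. We report no experiments.

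## 6 CONCLUSION

With independent samples and a shared decaying learning rate, posterior contraction works against non-linear scale parameterizations. Their cost under RMSProp grows like $\sqrt N$, while that of the linear parameterization is polylogarithmic. Antithetic sampling restores a polylogarithmic cost and keeps the optimization unconstrained.

## A EXTERNAL RESULTS

We use Stein's identity, Pinsker's inequality, the maximal form of Azuma's inequality, and the following results.

**Lemma A.1** (Domke, 2020). *Under Assumption 3.1, $\mathbb EV(\mu+\sigma\epsilon)$ is $N$-strongly convex and $\kappa N$-smooth in $(\mu,\sigma)$.*

**Lemma A.2** (Carbery and Wright, 2001). *Let $Q$ be a non-zero polynomial of degree at most two in a standard Gaussian vector of any dimension. Then $\mathbb P(|Q|\le u\,\mathbb E|Q|)\le C\sqrt u$ for all $u>0$.*

**Lemma A.3** (Bernstein's inequality; Vershynin, 2018, Section 2.8). *Let $u\ge1$. An average of $B$ independent variables of sub-exponential norm at most $K$ is within $CKu/\sqrt B$ of its mean with probability at least $1-2e^{-u}$.*

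## B PROOFS

### B.1 Adam steps

**Lemma B.1.** *The following hold for a single coordinate.*

*(1) $|m_t|\le C\sqrt{v_t}$. Hence step $t$ has length at most $C\gamma_t$.*

*(2) Suppose $t\ge W$, the last $W$ gradients lie in $[a,Ra]$ with $a>0$, and all earlier ones have magnitude at most $\frac12(1-\beta_1)\beta_2^{-W/2}a$. Then $m_t/\sqrt{v_t}\ge c/R$. The same holds with signs reversed.*

*(3) If two gradient sequences differ by at most $1$ at every step, then $|m_t/\sqrt{v_t}-m_t'/\sqrt{v_t'}|\le C/(\sqrt{v_t}+1)$.*

*Proof.* Part (1) follows from Cauchy–Schwarz and $\sum_k(\beta_1^2/\beta_2)^k<\infty$. In (2), $m_t\ge\frac12(1-\beta_1)a$ and $\sqrt{v_t}\le2Ra$. In (3), $|m_t-m_t'|\le1$ and $|\sqrt{v_t}-\sqrt{v_t'}|\le1$. By (1), the difference is then at most both $C/\sqrt{v_t}$ and $C$. □

### B.2 Oscillation of the location

On $V_N$ the coordinates evolve independently and the gap is additive. We therefore take $d=1$ in Sections B.2–B.4. Throughout them, $T,B\le N$ and $N$ is large. Set
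$$\ell=\log N,\qquad L=\lceil\sqrt\ell\,\rceil,\qquad x_t=\mu_t-z^*,\qquad\nu_t=\sigma_t/\sqrt B.$$
Note that $e^{CL}=N^{o(1)}$. With $y=\log(\sqrt N\sigma)$,
$$\text{gap}=\tfrac N2x^2+\tfrac12(e^{2y}-1)-y\ \ge\ |y|-\tfrac12.\tag{2}$$

For the batch at step $t$, let $\xi_t=B^{-1/2}\sum_b\epsilon_b\sim\mathcal N(0,1)$ and $S_t=B^{-1}\sum_b\epsilon_b^2$. Then
$$g_t^\mu=N(x_t+\nu_t\xi_t),\qquad g_t^\omega=r_t(Q_t-1),\qquad Q_t=N\nu_tx_t\xi_t+N\sigma_t^2S_t.\tag{3}$$
By Lemma B.1(1) and Eq. (1), both $x_t$ and $\log\sigma_t$ change by at most $C\gamma_t$ per step. In particular, $|x_t|\le CN$.

Write $v_t$ for the second-moment estimate of $\omega$, and $m_t^\mu,v_t^\mu$ for the estimates of $\mu$. Choose an integer $D\le C\ell$ such that $\sum_{s\le t-D}\beta_2^{t-s}x_s^2\le N^{-2}$ always holds. With all sums restricted to $s\ge1$, define
$$w_t^2=\sum_{s\le t}\beta_2^{t-s}(x_s^2+\sigma_s^2),\qquad Y_t=1+\sum_{t-D<s\le t}\frac1{|\xi_s|}.$$

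Let $\mathcal E$ be the event that:

- (E1) $N^{-2}\le|\xi_t|\le\ell$ and $S_t\le\ell^2$ for all $t\le T$;
- (E2) every $L$ consecutive steps include one with $|g_s^\mu|\ge e^{-8L}N\nu_s$ and one with $|Q_s|\ge e^{-8L}N\sigma_s^2$;
- (E3) $\sum_{t\le T}Y_t\le e^LT$.

(E1) fails with probability at most $C/N$. Given the past, $Q_s$ has mean $N\sigma_s^2$. By Lemma A.2 and the boundedness of the Gaussian density, each inequality in (E2) fails at a given step with conditional probability at most $Ce^{-4L}$. So (E2) fails with probability at most $2Te^{-3L^2}\le2N^{-2}$. Finally, $\mathbb E[|\xi|^{-1};|\xi|\ge N^{-2}]\le C\ell$, so Markov's inequality handles (E3). Altogether, $\mathbb P(\mathcal E^c)\le C\ell^2e^{-L}$.

**Lemma B.2.** *Consider Adam with either non-linear parameterization, with or without a floor. On $\mathcal E$, every $t\le T$ with $N^{-1}\le\sigma_t\le N^{-1/8}$ satisfies*
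$$\gamma_t\le e^{CL}w_t,\qquad N\sigma_tw_t\le e^{CL}\sqrt B\,Y_t(\sqrt{v_t}+1).\tag{4}$$
*Consequently,*
$$\frac{\gamma_t}{\sqrt{v_t}+1}\le\frac{e^{CL}\sqrt B\,Y_t}{N\sigma_t}.\tag{5}$$

*Proof.* Since $\sigma_1=1$, such a $t$ satisfies $t\ge c\ell>5L$.

*Step 1: the location cannot stay quiet.* Fix a constant $p$. We show that $\gamma_t\le e^{C_pL}w_t$ whenever $t>5L$ and $\sigma_t\ge N^{-p}$.

Suppose $\gamma_t>Kw_t$. For $s\in[t-5L,t]$, (E1) gives $\sqrt{v_s^\mu}\le2N\ell w_s\le Ne^{CL}w_t$. As $\gamma_s\ge\gamma_t$, the update rule yields
$$|m_s^\mu|\le Ne^{CL}K^{-1}|x_{s+1}-x_s|.$$
Let $X_s=\max(|x_{s-1}|,|x_s|,|x_{s+1}|)$ and $a=e^{CL}/K$. Use $(1-\beta_1)g_s^\mu=m_s^\mu-\beta_1m_{s-1}^\mu$ and then Eq. (3). For $s\in(t-5L,t]$ this gives
$$|g_s^\mu|\le NaX_s,\qquad|x_s|\le aX_s+e^{CL}\nu_t.$$

Take $K$ so large that $a\le e^{-(p+2)L}$. Iterating the second inequality $L$ times gives, for $s\in[t-4L,t-L]$,
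$$|x_s|\le a^LCN+2e^{CL}\nu_t\le3e^{CL}\nu_t,$$
because $\nu_t\ge N^{-p-1/2}$. The first inequality now gives $|g_s^\mu|\le Nae^{CL}\nu_s$ on $L$ consecutive steps. For $K=e^{C_pL}$ with $C_p$ large, this contradicts (E2). The first part of Eq. (4) follows.

*Step 2: the scale terms of $w_t$.* Let $\bar w_t^2=\sum_{s\le t}\beta_2^{t-s}\sigma_s^2$. By Eq. (3), $\sum_{s\le t}\beta_2^{t-s}r_s^2Q_s^2\le C(v_t+1)$.

By (E2), each $s\le t$ is within $L$ steps of some $s'\le t$ with $|Q_{s'}|\ge e^{-8L}N\sigma_{s'}^2$. Each $s'$ is used at most $2L$ times, and $r\sigma\ge\frac12\min(1,\sigma)$. Hence
$$N^2\sum_{s\le t}\beta_2^{t-s}\min(1,\sigma_s)^2\sigma_s^2\le e^{CL}(v_t+1).$$
The terms of $\bar w_t^2$ with $\sigma_s<\sigma_t$ total at most $C\sigma_t^2$. The remaining terms include $s=t$, so they carry a constant fraction of $\bar w_t^2$. Therefore
$$N\sigma_t\bar w_t\le e^{CL}(\sqrt{v_t}+1).\tag{6}$$
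This finishes the proof if $w_t\le2\bar w_t$.

*Step 3: the location terms of $w_t$.* Suppose $w_t>2\bar w_t$, and let $s\in(t-D,t]$ maximize $\beta_2^{t-s}x_s^2$. Since $N^{-2}\le\bar w_t^2$, the choice of $D$ gives
$$w_t^2\le2D\beta_2^{t-s}x_s^2.\tag{7}$$

We claim that $\sum_{s\le j<t}\gamma_j\le CL$. If $s<t$, maximality gives $|x_{s+1}|\le\sqrt{\beta_2}|x_s|$, and so $|x_s|\le C$. For $j\in(s+5L,t]$ we have $\sigma_j\ge\sigma_te^{-CD}\ge N^{-C}$. Step 1 and Eq. (7) then give
$$\gamma_j\le e^{CL}w_j\le e^{CL}\beta_2^{-(t-j)/2}w_t\le e^{CL}\beta_2^{(j-s)/2}.$$
Together with $\gamma_j\le1$, this proves the claim.

Thus $\sigma_s$ is within a factor $e^{CL}$ of $\sigma_t$, and $r_s\ge\frac12$. By Eq. (3), (E1) and Eq. (6),
$$\beta_2^{(t-s)/2}N\nu_s|x_s\xi_s|\le\beta_2^{(t-s)/2}|Q_s|+N\sigma_s^2\ell^2\le e^{CL}(\sqrt{v_t}+1).$$
Combining this with Eq. (7) and $1/|\xi_s|\le Y_t$ proves the second part of Eq. (4). □

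### B.3 Proof of Theorem 4.1

Let $u_t=\omega_t+\ell/2$, and call $\{|u|\le\eta\ell/2\}$ the *window*. The quantity $y$ in Eq. (2) is increasing in $u$, and $y=u+o(1)$ in the window. The run starts above the window.

*Step 1: inside the window, $u_t$ is almost a martingale.* Since $\beta_1=0$,
$$u_{t+1}-u_t=-\gamma_tb_th_t(g_t^\omega),\qquad h_t(g)=\frac g{\sqrt{\beta_2v_{t-1}+(1-\beta_2)g^2}}.$$
The function $h_t$ is determined by the past. It is odd, bounded by $C$, and $C/\sqrt{v_{t-1}}$-Lipschitz. Write
$$u_{t+1}-u_t=Z_t+e_t,\qquad Z_t=-\gamma_tb_th_t(r_tN\nu_tx_t\xi_t).$$
By symmetry of $\xi_t$, the $Z_t$ are martingale differences, and $|Z_t|\le C\gamma_t$. On $\mathcal E$,
$$|e_t|\le C\gamma_t\ell^2\,\frac{N\sigma_t^2+1}{\sqrt{v_{t-1}}+1}.$$
If $u_t$ is in the window, Lemma B.2 applies at time $t-1$. Eq. (5) and (E3) give
$$\sum_{t:\,u_t\text{ in the window}}|e_t|\le e^{CL}T\sqrt B\,N^{-1/2+\eta/2}\le1.\tag{8}$$

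*Step 2: the final part of the schedule.* Let $t_1$ be the largest index with $\sum_{t=t_1}^T\gamma_t^2>\ell^{1.9}$, or $t_1=1$ if there is none. Put $\Gamma=\sum_{t=t_1}^T\gamma_t^2\le\ell^{1.9}+1$. Let $\mathcal G$ be the event that $\mathcal E$ holds and
$$\max_{k\le T}\Big|\sum_{t=t_1}^kZ_t\Big|\le\ell^{0.96},\qquad\sum_{t=t_1}^T\gamma_t^2\,\mathbf 1\{Y_{t-1}>e^L\}\le1.$$
We have $\mathbb P(Y_t>e^L)\le CD^2e^{-L}$. Azuma's and Markov's inequalities therefore give $\mathbb P(\mathcal G^c)\le\ell^{-10}$.

On $\mathcal G$, during any interval after $t_1$ spent inside the window, $u$ changes by at most $2\ell^{0.96}+1$. If $t_1=1$, it cannot cross from above $\eta\ell/2$ to below $\eta\ell/4$. This proves the second assertion of the theorem.

Let $\mathcal H=\{|u_{t_1}|\le4\ell^{0.96}\}$. The same crossing argument gives $|u_{T+1}|\ge\ell^{0.96}$ on $\mathcal G\setminus\mathcal H$. By Eq. (2), the first assertion follows if $\mathbb P(\mathcal H)\le\frac12$.

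Assume now that $\mathbb P(\mathcal H)>\frac12$. Then $t_1>1$ and $\Gamma>\ell^{1.9}$. On $\mathcal G\cap\mathcal H$ we have $|u_t|\le6\ell^{0.96}$ for all $t\ge t_1$.

*Step 3: the martingale cannot freeze.* We show that on $\mathcal G\cap\mathcal H$,
$$\sum_{t=t_1}^TZ_t^2\ge c\ell^{1.4}.\tag{9}$$

First, $v_{t_1-1}\le CN^8$. To see this, consider the last time before $t_1$ at which $\sigma\ge1$. From then on, $|g_t^\omega|\le N^3$. Between that time and $t_1$, $\omega$ falls by at least $1$ in at most $N$ steps. Some step therefore has $|g_t^\omega|/\sqrt{v_t}\ge c/N$. At that step $v_t\le CN^8$, and the bound persists.

Let $t_2$ be the last index with $\gamma_{t_2}\ge T^{-1/2}$. Later steps contribute at most $1$ to $\Gamma$. Define
$$\lambda_t=\log\frac{v_t+1}{\beta_2(v_{t-1}+1)}=\log\Big(1+\frac{(1-\beta_2)((g_t^\omega)^2+1)}{\beta_2(v_{t-1}+1)}\Big).$$
Summation by parts and monotonicity of $\gamma_t$ give
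$$\sum_{t=t_1}^{t_2}\gamma_t^2\lambda_t\ge(\Gamma-1)\log(1/\beta_2)-\log(v_{t_1-1}+1)\ge c\Gamma.\tag{10}$$

Each $\lambda_t$ is at most $C\ell$, so the steps with $Y_{t-1}>e^L$ contribute at most $C\ell$ to this sum. At every other step, Eq. (4) gives
$$\sqrt{v_{t-1}}+1\ge e^{-CL}N\nu_tw_{t-1}\ge\frac{N^{1/2-o(1)}}{\sqrt{BT}}\ge N^{\eta-o(1)}.$$
It also gives $|x_t|\le w_{t-1}+C\gamma_{t-1}\le e^{CL}w_{t-1}$. Since $N\sigma_t^2S_t\le N^{o(1)}$, Eq. (3) shows that $q_t=(g_t^\omega)^2/v_{t-1}\le e^{CL}$. Hence
$$\lambda_t\le CL\min(1,q_t)+o(1),\qquad(u_{t+1}-u_t)^2\ge c\gamma_t^2\min(1,q_t).$$
Eq. (10) now yields $\sum_{t\ge t_1}(u_{t+1}-u_t)^2\ge c\Gamma/L$. With Eq. (8), this proves Eq. (9).

*Step 4: conclusion.* Let $U=u_{t_1}+\sum_{t=t_1}^TZ_t$. The event $\mathcal H$ is determined before step $t_1$. Orthogonality of martingale differences and Eq. (9) give $\mathbb E[U^2;\mathcal H]\ge c\ell^{1.4}$.

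Azuma's inequality gives $\mathbb E[U^4;\mathcal H]\le C\ell^4$, so $\mathbb E[U^2;\mathcal H\setminus\mathcal G]=o(1)$ by Cauchy–Schwarz. On $\mathcal G\cap\mathcal H$ we have $|U|\le5\ell^{0.96}$. Therefore
$$\mathbb P\big(\mathcal G\cap\mathcal H\cap\{|U|\ge\ell^{0.6}\}\big)\ge c\ell^{1.4-1.92}\ge1/\ell.$$
On this event $|u_{T+1}-U|\le1$, so the gap exceeds $\sqrt\ell$ by Eq. (2). Independence of the coordinates gives the bound for general $d$. □

### B.4 Proof of Theorem 4.2

We use Le Cam's two-point method. Regard both runs as deterministic functions of one sequence of sample points $z_{t,b}$. Primes refer to $V_{100N}$.

Adam is unchanged if all gradients of the primed run are divided by $100$. The location gradient of both runs is then $\frac NB\sum_b(z_{t,b}-z^*)$, so their locations coincide. Their log-scale gradients are $Q_t-1$ and $Q_t-\frac1{100}$, where
$$Q_t=\frac NB\sum_b(z_{t,b}-\mu_t)(z_{t,b}-z^*).$$
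Projection onto a common floor is 1-Lipschitz, so Lemma B.1(3) gives
$$\max_t|\omega_t-\omega_t'|\le C\sum_{t\le T}\frac{\gamma_t}{\sqrt{v_t}+1}.\tag{11}$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of the sample points in the two runs. Let $\mathcal A$ be the event that the unprimed run succeeds, $\mathcal E$ holds, and $|Q_1|\ge N^{0.6}$. By Lemma A.2, $\mathbb P(\mathcal A)$ is within $o(1)$ of the success probability on $V_N$.

On $\mathcal A$, a step with $\sigma_t>N^{-1/8}$ has $\sqrt{v_t}+1\ge\sqrt N$. This follows from (E2) if $t\ge L$, and from the bound on $Q_1$ otherwise. Every other step satisfies Eq. (5) with $\sigma_t\ge N^{-1/2-\eta}$. By (E3), the right side of Eq. (11) is at most
$$\Delta=e^{CL}T\sqrt B\,N^{-1/2+\eta}.$$
The hypothesis on $T$ and $B$ gives $TB\Delta^2\le e^{CL}N^{-\eta}=o(1)$.

Define a third law $\mathbb P''$. It samples with scale $e^{\omega_t'}$ until the first time that $|\omega_t-\omega_t'|>\Delta$, and with scale $e^{\omega_t}$ from then on. Two Gaussians with equal means and log-scales within $\Delta$ have KL divergence at most $C\Delta^2$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P'')\le CTB\Delta^2=o(1)$. No switch occurs on $\mathcal A$, so Pinsker's inequality yields
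$$\mathbb P'(\mathcal A)=\mathbb P''(\mathcal A)\ge\mathbb P(\mathcal A)-o(1).$$

On $\mathcal A$, Eq. (2) gives $\log(\sqrt N\sigma_{T+1})\ge-1$. Hence $\log(\sqrt{100N}\sigma'_{T+1})\ge\log10-1-\Delta>1$. By Eq. (2) again, the primed run fails on $\mathcal A$. □

### B.5 Upper bounds

Let $x=\mu-z^*$ and $H_i=\mathbb E\,\partial_{ii}V(\mu+\sigma\epsilon)\in[N,\kappa N]$. Stein's identity gives $\partial_{\sigma_i}F=\sigma_iH_i-1/\sigma_i$. Set
$$\zeta=C\Lambda/\sqrt B,\qquad W=\lceil C\Lambda\rceil,\qquad P_1=C(\kappa d)^{3/2}W.$$
All run lengths, inverse learning rates and gradient bounds below are $e^{O(\Lambda)}$. They depend only polynomially on the constants in $\zeta$ and $W$. We can therefore fix those constants large enough for the following union bound and for the condition on old gradients in Lemma B.1(2).

Split $\nabla V(z_b)$ into $\nabla V(\mu)$ and a remainder of norm at most $\kappa N\|\sigma\epsilon_b\|$. By Lemma A.3, with probability at least $1-\delta$, every step satisfies
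$$\|g^\mu-\nabla_\mu F\|_\infty\le\zeta\kappa N\|\sigma\|,\qquad\|g^\sigma-\nabla_\sigma F\|_\infty\le\zeta\kappa N(\|\sigma\|+\iota\|x\|).\tag{12}$$
Here $\iota=1$ for independent sampling. For antithetic sampling $\iota=0$, because $\sum_b\epsilon_b\nabla V(\mu)=0$. We work on this event. A *stage* is an interval with constant learning rate.

**Lemma B.3.** *Let $f$ be $N$-strongly convex and $2\kappa N$-smooth in $n\le2d$ variables, with $\nabla f(\theta^*)=0$. Some variables may have floors, provided $\partial_if\le0$ on the floor of variable $i$. Put $\rho_t=\|\theta_t-\theta^*\|$. Suppose a stage with rate $\gamma$ starts at distance $\rho_0$, and during it*
$$\|g_t-\nabla f(\theta_t)\|_\infty\le N(a\rho_t+e),\qquad a\le c/d.$$
*Then $\rho_t\le C\sqrt\kappa\rho_0+P_1(\gamma+e)$ throughout the stage. After its first $C\kappa(\rho_0/\gamma+\sqrt dW)$ steps, $\rho_t\le P_1(\gamma+e)$.*

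*Proof.* In any $W$ steps of the stage, $\theta$ moves by at most $C\sqrt dW\gamma$. After the first $W$ steps, each of the last $W$ gradients is therefore entrywise within
$$E_t=N(a\rho_t+e+C\kappa\sqrt dW\gamma)$$
of $\nabla f(\theta_t)$.

By Lemma B.1(2), each coordinate with $|\partial_if(\theta_t)|\ge2E_t$ moves downhill by at least $c\gamma$. Projection does not interfere, since $\partial_if\ge2E_t$ forces distance at least $C\gamma$ from the floor. The other coordinates move by at most $C\gamma$. By smoothness,
$$f(\theta_{t+1})-f(\theta_t)\le-c\gamma\|\nabla f(\theta_t)\|_1+Cd\gamma E_t.$$
Since $\|\nabla f(\theta_t)\|_1\ge N\rho_t$, this is at most $-c\gamma N\rho_t$ whenever $\rho_t\ge\bar\rho=Cd(e+\kappa\sqrt dW\gamma)$.

Let $\phi_t=\sqrt{(f(\theta_t)-f(\theta^*))/N}$, which lies in $[\rho_t/\sqrt2,\sqrt\kappa\rho_t]$. Considering $\rho_t\ge\bar\rho$ and $\rho_t<\bar\rho$ separately gives
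$$\phi_{t+1}\le\max\big(\phi_t-c\gamma/\sqrt\kappa,\ 2\sqrt\kappa\bar\rho\big).$$
Both claims follow. □

**Proof of Theorem 4.3.** Above the standard floor, $F$ is $N$-strongly convex and $2\kappa N$-smooth by Lemma A.1. On the floor, $\partial_{\sigma_i}F\le0$.

At the optimum, $\mathbb E\nabla V=0$ and $\sigma_i^2H_i=1$. So the optimum is feasible, and Stein's identity gives
$$\|\mu^*-z^*\|^2+\|\sigma^*\|^2=\mathbb E\|z-z^*\|^2\le\tfrac1N\mathbb E\langle\nabla V(z),z-z^*\rangle=d/N.$$
By Eq. (12), Lemma B.3 applies to $F$ with $a=2\zeta\kappa$ and $e=2\zeta\kappa\sqrt{d/N}$.

Put $\gamma_*=c\sqrt{\tau/(\kappa N)}/P_1$. Since $B\ge P$, we have $a\le c/d$ and $e\le\gamma_*$. Use stages of length $\lceil C\kappa P_1\rceil$ with rates $1,\frac12,\frac14,\dots$, ending with the first rate that is at most $\gamma_*$.

The initial distance is at most $C\sqrt d$. By induction, the stage with rate $\gamma$ ends at distance at most $3P_1\gamma$. The final gap is thus at most $\kappa N(3P_1\gamma_*)^2\le\tau$. There are at most $C\Lambda$ stages. □

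**Proof of Theorem 4.4.** Set
$$\alpha=\frac{c\sqrt{\tau/d}}\kappa,\qquad P_2=C\kappa dP_1,\qquad\chi=\frac{c\alpha}{\kappa P_2}.$$
Since $N,B\ge P$, we have $\zeta\le\chi$ and $N^{-1/2}\le\chi$. The first stage has rate $\gamma_0=\chi$ under antithetic sampling, and $\gamma_0=\chi\min(1,1/(\zeta\sqrt N))$ under independent sampling. In both cases,
$$N^{-1/2}\le\gamma_0\le\chi,\qquad\iota\zeta\gamma_0\le\chi N^{-1/2}.$$
In $W+1$ steps each log-scale changes by at most $\alpha/10$. We apply Lemma B.3 to the location alone, with $f=V$ and $a=0$. By the two assumptions, the resulting bias is
$$\|\nabla_\mu F-\nabla V(\mu)\|\le\kappa N\min(\|\sigma\|,\|\sigma\|^2).\tag{13}$$

*Step 1: large scales decrease.* Let $16N^{-1/2}\le\rho\le1$, and suppose that on an interval of the first stage,
$$\|\sigma\|_\infty\le2\rho,\qquad\|x\|\le P_2(\gamma_0+\rho).\tag{14}$$
If the constant in $\chi$ is small enough, Eq. (12) gives
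$$g_i^\omega=r_i(\sigma_i^2H_i-1+\sigma_i\varepsilon_i),\qquad|\varepsilon_i|\le10^{-4}\alpha N\rho,\qquad\tfrac13\le r_i\le1.\tag{15}$$
For $\sigma_i\ge\rho/4$, this lies in $[N\rho^2/100,\,5\kappa N\rho^2]$. Apply Lemma B.1(2) after the first $W$ steps of the interval. Whenever $\sigma_i\ge\rho/2$, the next step decreases $\log\sigma_i$ by at least $c\gamma_0/\kappa$.

*Step 2: the scales reach order $N^{-1/2}$.* While $\|\sigma\|_\infty\le2\rho$, Eqs. (12) and (13) let us use Lemma B.3 with $e=4\kappa\sqrt d\rho$. Its first conclusion shows that Eq. (14) holds with $\rho=1$ until some scale exceeds $2$. By Step 1, that never happens in this stage. In particular, all gradients are $e^{O(\Lambda)}$.

Now suppose $\|\sigma\|_\infty\le2\rho$ from some time onward. Within $C\kappa P_2/\gamma_0$ steps, Lemma B.3 establishes Eq. (14) for the rest of the stage. Within another $W+C\kappa/\gamma_0$ steps, Step 1 gives $\|\sigma\|_\infty\le\rho$ for the rest of the stage. After at most $C\Lambda$ repetitions, Eq. (14) holds with $\rho=16N^{-1/2}$. This takes at most $C\kappa P_2\Lambda/\gamma_0$ steps in total.

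*Step 3: the scales become accurate.* Let $h_i=\partial_{ii}V(z^*)$ and $y_i=\log(\sigma_i\sqrt{h_i})$. Assumption 3.2 and Eq. (14) give
$$|H_i-h_i|\le\kappa N(\|x\|+\|\sigma\|)\le\alpha h_i/10.$$
Eq. (15) becomes
$$\big|g_i^\omega/r_i-(e^{2y_i}-1)\big|\le\tfrac\alpha{10}(e^{2y_i}+1).$$
If $|y_i|\ge\alpha/2$, then $g_i^\omega$ has the sign of $y_i$ and magnitude in $[c\alpha,C\kappa]$. After $W$ more steps, Lemma B.1(2) shows that $|y_i|$ decreases by at least $c\alpha\gamma_0/\kappa$ whenever $|y_i|\ge\alpha$.

At the end of Step 2, the bound on step lengths gives $|y_i|\le C\kappa P_2\Lambda$. A first stage of length $\lceil C\kappa^2P_2\Lambda/(\alpha\gamma_0)\rceil$ therefore ends with $|y_i|\le2\alpha$ for all $i$, and with $\|x\|\le17P_2\gamma_0$.

*Step 4: the location becomes accurate.* Put $\gamma_*=\alpha/(P_1\sqrt N)$. Append stages of length $\lceil C\kappa P_2\rceil$ with rates $\gamma_0/2,\gamma_0/4,\dots$, ending with the first rate that is at most $\gamma_*$. In total they move each log-scale by at most $C\kappa P_2\gamma_0\le\alpha$. So $|y_i|\le3\alpha$ and $\|\sigma\|^2\le Cd/N$ throughout.

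By Eqs. (12) and (13), Lemma B.3 now applies with
$$e=C\kappa\big(d/N+\zeta\sqrt{d/N}\big)\le\gamma_*.$$
By induction over the stages, the run ends with $\|x\|\le3P_1\gamma_*=3\alpha/\sqrt N$. At that point,
$$\|\nabla_\mu F\|\le C\kappa\alpha\sqrt N,\qquad|\partial_{\sigma_i}F|=\frac{|\sigma_i^2H_i-1|}{\sigma_i}\le C\alpha\sqrt{\kappa N}.$$
Since $F$ is $N$-strongly convex in $(\mu,\sigma)$, the gap is at most $\|\nabla F\|^2/(2N)\le C\kappa^2d\alpha^2\le\tau$.

The total length is at most $C\kappa^2P_2\Lambda/(\alpha\gamma_0)$. Substituting the two values of $\gamma_0$ proves both parts. □
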